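\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\eps}{\varepsilon}

\title{Iteration Lower Bounds for Autonomous Mobility-on-Demand\\
via Frank-Wolfe with Load-based Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many iterations are needed to route an Autonomous
Mobility-on-Demand (AMoD) fleet through the reduction to traffic assignment of
Solovey, Salazar and Pavone. The reduction joins each of the $\ell$ vertices that
lack vehicles to a dummy destination and applies the Frank-Wolfe algorithm. The
cost function of the dummy edges, its scale and the step sizes are design
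choices. We bound what any such choices can achieve, even if they are revised in
every iteration with full knowledge of the instance. The only condition on the
dummy costs is that a more heavily loaded edge is never cheaper than a less
loaded one. For small $\delta$ and $\ell\geq1/\delta$, we construct a network
with $O(\ell)$ roads on which $\Omega(\ell/\delta^2)$ iterations are needed to
fulfill all but a $\delta$ fraction of the rebalancing demand at cost at most
$1+\delta$ times the optimum. If the marginal dummy costs are also convex in the
load, as in the original method, the same bound holds for every $\ell\geq18$ and
for a small constant cost tolerance. Both bounds are tight up to constant factors
among instances with bounded road curvature and no vertex whose deficit is far
below the average: there the original method attains them with a suitable
penalty. Methods that reweight earlier assignments, or keep multipliers
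separately from the loads, are outside the scope of the lower bounds.
\end{abstract}

\section{Introduction}
The operator of an Autonomous Mobility-on-Demand (AMoD) system routes two kinds
of vehicles. Occupied vehicles have destinations fixed by their passengers. Empty
vehicles must return to the places where trips begin, and the operator decides
which of them goes where. This decision separates AMoD routing from the Traffic
Assignment Problem (TAP), for which fast solvers based on shortest paths are
available.

Solovey, Salazar and Pavone~\cite{SSP} showed how to delegate the decision to a
TAP solver. Every empty vehicle is sent to one dummy destination, which is
entered through a dummy edge from each vertex that lacks vehicles. Congestion on
the dummy edges then spreads the vehicles out. If the free-flow time $L$ of these
edges is large enough, the TAP optimum leaves at most a fraction $\delta$ of the
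rebalancing demand unfulfilled, and its real cost is at most the AMoD optimum.

That guarantee concerns the exact TAP optimum. The number of Frank-Wolfe
iterations needed to obtain a good real cost was left open in~\cite{SSP}. The
authors also compared several dummy cost functions experimentally and selected
the one that converged fastest. It is natural to ask how much could be gained
from a better cost function, a schedule for $L$, or better step sizes. We show
that, in the regimes described next, the worst-case gain is at most a constant
factor.

\medskip
\noindent\emph{Statement of contributions:}
We call a run of Frank-Wolfe \emph{monotone} if in each iteration the prices of
the dummy edges are ordered like their current loads. Prices, step sizes and
tie-breaking are otherwise arbitrary. A \emph{$(\delta,\eps)$-solution} leaves at
most a fraction $\delta$ of the rebalancing demand unfulfilled and has real cost
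at most $1+\eps$ times the optimum. Let $\ell$ bound the number of dummy edges,
and let $\delta$ be below an absolute constant. We prove the following.
\begin{enumerate}
\item[(i)] For $\ell\geq32$ there is an instance with $O(\ell)$ roads on which
every monotone run needs
\[
\Omega\Bigl(\frac{\ell}{\delta}\min\Bigl\{\ell,\frac1\delta\Bigr\}\Bigr)
\]
iterations to reach a $(\delta,\delta)$-solution (Theorem~\ref{thm:monotone}).
\item[(ii)] For $\ell\geq18$ there is an instance with $O(\ell)$ roads on which
every monotone run with prices convex in the load needs $\Omega(\ell/\delta^2)$
iterations to reach even a $(\delta,10^{-4})$-solution
(Theorem~\ref{thm:convex}). In particular, $38$ vertices suffice to force
$\Omega(1/\delta^2)$ iterations.
\item[(iii)] With a suitable instance-dependent $L$, and with the dummy cost
linearized as in its implementation, the method of~\cite{SSP} reaches a
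$(\delta,\delta)$-solution in $O(\ell/\delta^2)$ iterations. This assumes that the
curvature of the road cost is at most the optimum and that each deficit is an
$\Omega(1/\ell)$ fraction of the total (Theorem~\ref{thm:upper}). Our hard
instances satisfy both conditions.
\end{enumerate}
The lower bounds are the main contribution. The upper bound is derived from the
standard Frank-Wolfe estimate and is included to establish tightness.

The hard instances are almost free of congestion. If the right destinations of
the empty vehicles were supplied, one round of shortest paths would solve them to
the required accuracy. The iterations are therefore a cost of the reduction
itself.

\medskip
\noindent\emph{Organization:}
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim}
recalls the reduction. Section~\ref{sec:runs} defines the class of algorithms and
develops the accounting used in both lower bounds. These are proved in
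Sections~\ref{sec:monotone} and~\ref{sec:convex}. Section~\ref{sec:upper} gives
the upper bound, and Section~\ref{sec:future} lists open questions.

\section{Related Work}\label{sec:related}
Network-flow models of rebalancing appear in~\cite{Pavone12}, and road capacities
are treated in~\cite{Rossi18}. The reduction of~\cite{SSP} handles the full
volume-delay function. Subsequent work has considered, for example, the
interaction with private traffic~\cite{Wollenstein20}. We know of no earlier
lower bound on the iterations required by this reduction.

The Frank-Wolfe algorithm~\cite{FW56} has error $O(1/k)$ after $k$ iterations on
a smooth convex problem~\cite{Jaggi13}. The dummy edges act as a penalty for an
affine constraint. For such constraints, Yurtsever et al.~\cite{Yurtsever18}
obtain the rate $O(1/\sqrt k)$ by increasing a quadratic penalty during the run,
and Gidel et al.~\cite{Gidel18} study an augmented Lagrangian.

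One family of lower bounds applies to all algorithms that combine the answers of
a linear optimization oracle. It includes the results of Jaggi~\cite{Jaggi13},
Lan~\cite{Lan13}, Klein and Young~\cite{KleinYoung} and, for strongly convex
sets, Grimmer and Liu~\cite{GrimmerLiu26}. The closest to ours in form is that of
Klein and Young, who show that width times $\eps^{-2}\log m$ iterations can be
necessary for packing problems with $m$ constraints, provided this quantity is
somewhat below $\sqrt m$. These results cover more algorithms than ours, but they
need a dimension at least as large as the number of iterations. Our bounds exceed
the dimension by a factor of up to order $\delta^{-2}$. They hold although an
acceptable solution is the average of fewer than $\ell$ assignments.

A second family treats particular step sizes, often in small dimension. Canon and
Cullum~\cite{CanonCullum} analyze line search on polytopes. Halbey et
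al.~\cite{Halbey26} analyze line search and short steps on strongly convex sets.
Arkhipov and Kolmogorov~\cite{AK25} analyze greedy tree packing, which is
Frank-Wolfe with steps $1/(k+1)$. Bounds of this type need not survive a change
of step rule: open-loop steps can give error $O(1/k^2)$ where line search is
slow~\cite{Bach21}. Harks~\cite{Harks26} shows on a two-dimensional problem that
no prescribed vanishing, nonsummable schedule guarantees distance $o(1/k)$. For
arbitrary steps $\alpha_t$ there is an error bound proportional to
$\prod_t(1-\alpha_t)$, see~\cite{Pokutta23}, but long steps make this product
arbitrarily small. Our bounds allow both the steps and the penalty function to be
chosen anew in each iteration, after the instance is known.

\section{Preliminaries}\label{sec:prelim}
In this section we recall the model and the reduction of~\cite{SSP}.

\subsection{Autonomous Mobility-on-Demand}
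The road network is a strongly connected directed graph $G=(V,E)$. A road $e$ has
a free-flow time $\phi_e>0$, which we call its \emph{length}, and a capacity
$\kappa_e>0$. Its travel time is the Bureau of Public Roads (BPR) function
$c_e(x_e)=\phi_e(1+0.15(x_e/\kappa_e)^4)$. The \emph{real cost} of a flow and the
marginal cost of a road are
\[
F_E(x)=\sum_{e\in E}x_ec_e(x_e),\qquad
\bar c_e(x_e)=\phi_e\bigl(1+0.75(x_e/\kappa_e)^4\bigr).
\]

A request is a triple (intensity, origin, destination). Given the passenger
requests, let $r_i$ be the intensity that ends at $i\in V$ minus the intensity
that starts there. We call $i$ a \emph{source} if $r_i>0$. We call it a
\emph{sink}, with \emph{deficit} $\kappa_i=-r_i$, if $r_i<0$. Put
\[
R=\sum_{i\text{ sink}}\kappa_i>0,\qquad \rho=R\big/\min_{i\text{ sink}}\kappa_i .
\]
When the deficits are equal, $\rho$ is the number of sinks. The AMoD problem is
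to route the passengers, together with a flow of empty vehicles that has supply
$r_o$ at each source $o$ and demand $\kappa_i$ at each sink $i$, at minimum real
cost. We denote this minimum by $\OPT$.

\subsection{Reduction to Traffic Assignment}
Add a dummy vertex $n$, a dummy edge $(i,n)$ of capacity $\kappa_i$ for each sink
$i$, and one request $(r_o,o,n)$ for each source $o$. An \emph{assignment} routes
each request entirely along one simple path. Let $X$ be the convex hull of the
edge flows of all assignments. By flow decomposition, $X$ contains an optimal
AMoD solution.

For $x\in X$ we write $x_i$ for the flow on $(i,n)$ and call $x_i/\kappa_i$ the
\emph{load} of $i$. Since $\sum_ix_i=R$, the fraction of unfulfilled rebalancing
demand is
\[
U(x)=\frac1{2R}\sum_i|x_i-\kappa_i|
=\frac1R\sum_i(\kappa_i-x_i)^+=\frac1R\sum_i(x_i-\kappa_i)^+ .
\]

\begin{definition}
A flow $x\in X$ is a \emph{$(\delta,\eps)$-solution} if $U(x)\leq\delta$ and
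$F_E(x)\leq(1+\eps)\OPT$.
\end{definition}

The \emph{curvature} of a differentiable convex function $F$ on $X$ is
\[
C(F)=\sup_{x,y\in X,\ 0<\alpha\leq1}\frac2{\alpha^2}
\Bigl(F(x+\alpha(y-x))-F(x)-\alpha\nabla F(x)^T(y-x)\Bigr).
\]
We write $C_E=C(F_E)$. This quantity does not involve the dummy costs.

\subsection{Discussion}
The guarantee of~\cite{SSP} says that the TAP optimum is a $(\delta,0)$-solution
when $L$ is large. Our lower bounds allow $\eps>0$, so they also apply to the
task of attaining that guarantee. We measure progress by $U$ and $F_E$ because
they are independent of the dummy costs, which lets us compare different dummy
costs on the same scale.

\section{Frank-Wolfe with Load-based Prices}\label{sec:runs}
In this section we define the algorithms under study and set up the tools shared
by the two lower bounds.

\subsection{Monotone and Convex Runs}
\begin{definition}\label{def:run}
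A \emph{monotone run} of length $k$ starts from an arbitrary assignment
$x^0=y^0$. For $t=1,\dots,k$ it performs the following steps.
\begin{enumerate}
\item Choose a real price $p_i^t$ for each sink, subject to
\begin{equation}\label{eq:monotone}
x_i^{t-1}/\kappa_i<x_j^{t-1}/\kappa_j\quad\Longrightarrow\quad p_i^t\leq p_j^t .
\end{equation}
\item Compute an all-or-nothing assignment $y^t$. That is, put each request on
one shortest path, where road $e$ has weight $\bar c_e(x_e^{t-1})$ and dummy edge
$(i,n)$ has weight $p_i^t$. Ties may be broken in any way.
\item Choose any $\alpha_t\in[0,1]$ and set
$x^t=(1-\alpha_t)x^{t-1}+\alpha_ty^t$.
\end{enumerate}
The run is \emph{convex} if $p_i^t=h_t(x_i^{t-1}/\kappa_i)$ for functions $h_t$
that are nondecreasing on $[0,\infty)$ and convex on $[0,2]$.
\end{definition}

The method of~\cite{SSP} produces a convex run, with $h_t(z)=L(1+0.75z^4)$ on
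$[0,2]$ and exact line search. The run remains convex under any schedule for $L$
and any step rule. The homotopy method of~\cite{Yurtsever18}, with penalty
$\sum_i(x_i-\kappa_i)^2/\kappa_i$, also produces a convex run.

If the deficits are equal, condition~\eqref{eq:monotone} admits every subgradient
$p$ of every symmetric convex penalty of the load vector $z$. Indeed, exchanging
$z_i$ and $z_j$ leaves the penalty unchanged, so the subgradient inequality gives
$(p_i-p_j)(z_j-z_i)\leq0$. This covers exact $\ell_1$ penalties, other
$\ell_p$ norms, and exponential potentials.

\subsection{Weights and Imbalances}
If $\alpha_t=1$ for some $t\geq1$, the iterations from $t$ onward form a shorter
run with the same final flow. In proving lower bounds we may therefore assume
$\alpha_t<1$ for all $t\geq1$. Put $\alpha_0=1$, and define the \emph{weight} of
iteration $t\in\{0,\dots,k\}$ and its partial sums by
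\[
\omega_t=\alpha_t\prod_{\tau=t+1}^k(1-\alpha_\tau),\qquad
W_t=\sum_{\tau\leq t}\omega_\tau=\prod_{\tau=t+1}^k(1-\alpha_\tau)>0 .
\]
Then $W_k=1$ and $W_tx^t=\sum_{\tau\leq t}\omega_\tau y^\tau$. The
\emph{imbalance} of sink $i$ is defined by
\begin{equation}\label{eq:imbalance}
w_i^{-1}=0,\qquad
w_i^t=w_i^{t-1}+\omega_t(y_i^t-\kappa_i)=W_t(x_i^t-\kappa_i).
\end{equation}
This rescaling of Frank-Wolfe into an additive process is standard; see, for
example,~\cite{Harks26}.

\subsection{Direct and Stray Paths}\label{sec:stray}
In both constructions, some roads from sources to sinks are declared
\emph{direct}. Every simple path in $G$ from a source to a sink, other than a
single direct road, is called \emph{stray}. We say that a source is direct, or
strays, in iteration $t$ according to the path of its request in $y^t$.

We also fix a number $\pi_v$ for each source and sink, with
$0\leq\pi_i\leq\Lambda$ at the sinks. The \emph{regret} of a path $P$ from $o$ to
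$i$ is
\[
\sum_{e\in P}\phi_e+\pi_i-\pi_o ,
\]
which is the usual reduced cost of network flow theory~\cite{Ahuja93}. Both
constructions will have the following properties.
\begin{enumerate}
\item[(P1)] Every passenger travels from a sink to a source.
\item[(P2)] Direct roads have regret $0$, and stray paths have regret at least
$1$.
\item[(P3)] The rebalancing demand can be met exactly using direct roads only.
\item[(P4)] All roads have the same capacity $K$, which is so large that
$0.75(2R/K)^4\leq\delta$ and $C_E\leq\OPT$.
\end{enumerate}
Property (P4) can always be arranged, since $C_E=O(K^{-4})$ while $\OPT$ stays
bounded away from zero. By (P1), the total intensity of all requests is $2R$.
Hence, throughout $X$,
\begin{equation}\label{eq:light}
\phi_e\leq\bar c_e(x_e)\leq(1+\delta)\phi_e,\qquad
\phi_e\leq c_e(x_e)\leq(1+\delta/5)\phi_e .
\end{equation}

Let $x^\star$ consist of the rebalancing flow in (P3) and of minimum-length paths
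for the passengers. Put $\Phi(x)=\sum_{e\in E}\phi_ex_e$ and
$\Phi^\star=\Phi(x^\star)$. For a given run, let $m_t$ be the total intensity of
the sources that stray in iteration $t$, and define
\[
S=\sum_t\omega_tm_t,\qquad
\Reg=\sum_t\omega_t\sum_{o\text{ source}}r_o\cdot
(\text{regret of the path of $o$ in }y^t).
\]

\begin{lemma}[Regret budget]\label{lem:budget}
If $x^k$ is a $(\delta,\eps)$-solution, then
\[
S\leq\Reg\leq\bigl((1+\eps)(1+\delta/5)-1\bigr)\Phi^\star+\Lambda R\delta .
\]
\end{lemma}
\begin{proof}
The first inequality follows from (P2). Let $\Phi_r$ and $\Phi_r^\star$ be the
contributions of the empty vehicles to $\Phi(x^k)$ and $\Phi^\star$. Summing
regrets over the run, and then over $x^\star$, gives
\[
\Reg=\Phi_r+\sum_i\pi_ix_i^k-\sum_or_o\pi_o,\qquad
0=\Phi_r^\star+\sum_i\pi_i\kappa_i-\sum_or_o\pi_o .
\]
The passengers contribute at least as much to $\Phi(x^k)$ as to $\Phi^\star$, so
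\begin{equation}\label{eq:regret}
\Reg\leq\Phi(x^k)-\Phi^\star+\sum_i\pi_i(x_i^k-\kappa_i).
\end{equation}
The last sum is at most $\Lambda R\delta$. Finally,~\eqref{eq:light} gives
$\Phi(x^k)\leq(1+\eps)\OPT$ and
$\OPT\leq F_E(x^\star)\leq(1+\delta/5)\Phi^\star$.
\end{proof}

The computation leading to~\eqref{eq:regret}, applied to an optimal solution,
shows that $\Phi^\star\leq\OPT$. Thus $x^\star$ is a $(0,\delta/5)$-solution. It
uses only minimum-length paths, so one traffic-free assignment would produce it
if its origin-destination pairs were given as the requests.

\section{A Lower Bound for Monotone Runs}\label{sec:monotone}
In this section we prove the main result. We place the sinks in about $2N$ layers
along a one-way street, in such a way that vehicles stay on their direct roads
only while the imbalances are sorted by layer. The two end layers confine the
imbalances to an interval of length $O(\delta)$. Neighboring layers therefore
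typically differ by $O(\delta/N)$. Meanwhile a single large request must supply
$q$ sinks, and it can visit only one per iteration. To preserve the order, it has
to return to a typical sink $\Omega(N/\delta)$ times.

\subsection{The construction}
Let $\ell\geq32$ be an integer and $0<\delta\leq1/24000$. Define
\[
N=\min\Bigl\{\Bigl\lfloor\frac\ell4\Bigr\rfloor,
\Bigl\lfloor\frac1{24000\,\delta}\Bigr\rfloor\Bigr\},\quad
B=\Bigl\lfloor\frac{\ell}{4N}\Bigr\rfloor,\quad q=NB,\quad
\sigma=120\,\delta,\quad \eta=\frac1{200}.
\]
Then $4\leq\ell/8\leq q\leq\ell/4$ and $\sigma\leq N\sigma\leq\eta$.

There are $4q$ sinks, arranged in layers $0,\dots,2N+1$. The \emph{bottom} layer
$0$ and the \emph{top} layer $2N+1$ contain $q$ sinks each. Every \emph{inner}
layer contains $B$ sinks. The $q$ sinks in layers $2,4,\dots,2N$ are called
\emph{fed}. Each sink $i$ has its own source $i^\circ$, and there is one further
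source, the \emph{hub} $H$.

The passenger requests are $(1,s,s^\circ)$ and $(1,s,H)$ for each fed sink $s$,
and $(2,i,i^\circ)$ for each other sink $i$. Thus every deficit equals $2$, the
hub has intensity $q$, every source has intensity at least $1$, and $R=8q$. For a
sink $i$ in layer $j$, set
\[
\pi_i=\begin{cases}0,&j=0,\\ 2N+2j,&1\leq j\leq2N,\\ 9N,&j=2N+1,\end{cases}
\qquad \pi_{i^\circ}=\pi_i+1,\qquad \pi_H=\Lambda=9N .
\]

We add junctions $J_1,\dots,J_{2N+1}$, an interchange $I$, and the following
roads, with capacities as in (P4).
\begin{itemize}
\item \emph{Direct roads.} There is a road $(i^\circ,i)$ of length $1$ for each
sink $i$, and a road $(H,s)$ of length $9N-\pi_s\in[3N,7N]$ for each fed sink
$s$.
\item \emph{The street.} There are roads $(J_j,J_{j+1})$ for $1\leq j\leq2N$. For
each sink $i$ in layer $j$, there is an entrance $(i^\circ,J_{j+1})$ if
$j\leq2N$, and an exit $(J_j,i)$ if $j\geq1$. All these roads have length
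$1/(4N+4)$.
\item \emph{Passenger roads.} There is a road $(i,I)$ from each sink and a road
$(I,o)$ to each source. These have length $6N$.
\end{itemize}
The graph is strongly connected and has $O(q)$ roads. The street takes $i^\circ$
to any sink in a higher layer than $i$, by a path of length at most $1/2$.

Property (P1) is clear. Property (P3) holds because the hub can send one unit to
each fed sink. In particular, $x^\star$ is the average of $q$ assignments. Every
passenger path has length $12N$, so
\[
\Phi^\star\leq96Nq+7q+7Nq\leq110Nq .
\]

To check (P2), note that the only road out of a sink leads to $I$. A stray path
therefore either passes through $I$, or follows the street from some $i^\circ$ to
a sink $i'$ in a higher layer. In the first case its regret is at least
$12N-(9N+1)\geq2N$. In the second it is at least $\pi_{i'}-\pi_i-1\geq1$. The
same estimates give the following additional property.
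\begin{enumerate}
\item[(P5)] A stray path has regret at least $2N$ if it starts at the source of a
bottom sink or ends at a top sink.
\end{enumerate}

\subsection{Analysis}
Fix a monotone run for which $x^k$ is a $(\delta,\delta)$-solution.
Lemma~\ref{lem:budget} gives
\begin{equation}\label{eq:budgetA}
S\leq\Reg\leq1.4\,\delta\cdot110Nq+72Nq\delta\leq2Nq\sigma\leq2\eta q .
\end{equation}
The next lemma is the only place where we use the restriction on prices.

\begin{lemma}[Direct sources are sorted]\label{lem:order}
Suppose that $i^\circ$ is direct in iteration $t\geq0$, and that the sink $i'$
lies in a higher layer than $i$. Then $w_i^{t-1}\leq w_{i'}^{t-1}$.
\end{lemma}
\begin{proof}
For $t=0$ both sides vanish. Let $t\geq1$ and suppose that
$w_{i'}^{t-1}<w_i^{t-1}$. The deficits are equal, so~\eqref{eq:imbalance}
and~\eqref{eq:monotone} give $p_{i'}^t\leq p_i^t$. By~\eqref{eq:light}, the
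street path from $i^\circ$ to $i'$ has weight at most $(1+\delta)/2<1$, whereas
the direct road has weight at least $1$. Hence the direct road does not give a
shortest path to $n$, a contradiction.
\end{proof}

Call iteration $t$ \emph{calm} if $m_t\leq q/8$ and every inner sink $i$ has
$w_i^{t-1}\geq-\sigma$. The hub is direct in a calm iteration, since its
intensity is $q$.

\begin{lemma}[Confinement]\label{lem:confine}
(a) If $i$ is an inner sink and $i^\circ$ is direct in iteration $t$, then
$w_i^{t-1}\leq\sigma$. (b) The iterations that are not calm have total weight at
most $17\eta$.
\end{lemma}
\begin{proof}
By (P5) and~\eqref{eq:budgetA}, the stray paths described in (P5) contribute at
most $q\sigma$ to $S$. So there is a top sink $u$ such that the stray paths
ending at $u$ contribute at most $\sigma$. Direct roads bring $u$ at most
$\kappa_u$ in each assignment, and hence $w_u^t\leq\sigma$ for all $t$. Part (a)
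follows from Lemma~\ref{lem:order} with $i'=u$.

Likewise, there is a bottom sink $f$ such that the stray paths starting at
$f^\circ$ contribute at most $\sigma$ to $S$. Thus $w_f^t\geq-\sigma$ for all
$t$, and $f^\circ$ strays in iterations of total weight at most
$\sigma/2\leq\eta$. In every other iteration, Lemma~\ref{lem:order} gives
$w_i^{t-1}\geq w_f^{t-1}\geq-\sigma$ for all inner sinks $i$. Finally, the
iterations with $m_t>q/8$ have total weight at most $8S/q\leq16\eta$.
\end{proof}

A run might try to reach a sorted state and then take one long step. We next show
that such steps can account for only a small part of the final flow. Put
\[
g=8\sigma/N .
\]

\begin{lemma}[Long steps carry little weight]\label{lem:long}
The calm iterations with $\omega_t>g$ have total weight at most $20\eta$.
\end{lemma}
\begin{proof}
Consider $A^t=\sum_{s\text{ fed}}(w_s^t-\sigma)^+$. We have $A^{-1}=0$ and
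$A^k\leq R\delta\leq\eta q$.

The term of $s$ can decrease in iteration $t$ only if $w_s^{t-1}>\sigma$. In that
case $s^\circ$ strays, by Lemma~\ref{lem:confine}(a), and the decrease is at most
$2\omega_t$. At most $m_t$ sources stray. All decreases of all terms therefore
add up to at most $2S\leq4\eta q$.

Now let $t$ be calm with $\omega_t>g$, and let $s$ be the sink chosen by the hub.
Its imbalance starts at $-\sigma$ or above and grows by at least
$(q-2)\omega_t$. Its term thus grows by at least
\[
(q-2)\omega_t-2\sigma\geq q\omega_t/4,
\]
where we used $q\geq4$ and $2\sigma=Ng/4\leq q\omega_t/4$. The total weight of
these iterations is consequently at most $(4/q)(\eta q+4\eta q)=20\eta$.
\end{proof}

Let $T$ be the set of calm iterations with $\omega_t\leq g$. The last two lemmas
give
\begin{equation}\label{eq:T}
\sum_{t\in T}\omega_t\geq1-37\eta .
\end{equation}

Arrange the inner sinks in $B$ \emph{columns}, each containing one sink from
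every inner layer. For $1\leq j\leq N$, the sinks $v$ and $s$ of one column in
layers $2j-1$ and $2j$ form a \emph{pair}. Its \emph{gap} is
$d^t=w_s^t-w_v^t$. There are $q$ pairs. A pair is \emph{quiet} in iteration $t$
if $v^\circ$ and $s^\circ$ are direct and no other source is assigned to $v$ or
$s$. A quiet pair has $y_v^t=2$ and $y_s^t=1$, so
\begin{equation}\label{eq:drift}
d^t=d^{t-1}-\omega_t .
\end{equation}

\begin{lemma}[Many narrow pairs]\label{lem:narrow}
In every calm iteration $t$, at least $q/4$ pairs are quiet and satisfy
$0\leq d^{t-1}\leq g$.
\end{lemma}
\begin{proof}
At most $q/8$ sources stray, and each of them disturbs at most two pairs. The hub
disturbs one more. Hence at least $q-q/4-1\geq q/2$ pairs are quiet.

List the quiet pairs of one column by increasing layer, as
$(v_1,s_1),(v_2,s_2),\dots$. By Lemma~\ref{lem:order},
Lemma~\ref{lem:confine}(a) and calmness,
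\[
-\sigma\leq w_{v_1}^{t-1}\leq w_{s_1}^{t-1}\leq w_{v_2}^{t-1}
\leq w_{s_2}^{t-1}\leq\dots\leq\sigma .
\]
Their gaps are thus nonnegative and sum to at most $2\sigma$. Over all columns,
at most $2\sigma B/g=q/4$ quiet pairs have a gap larger than $g$.
\end{proof}

We can now count iterations. Many gaps close simultaneously, while the hub can
reopen only one at a time.

\begin{theorem}[Lower bound for monotone runs]\label{thm:monotone}
Let $\ell\geq32$ and $0<\delta\leq1/24000$. There is a strongly connected AMoD
instance with at most $\ell$ sinks, equal deficits, $O(\ell)$ roads and
$C_E\leq\OPT$, on which every monotone run that ends in a
$(\delta,\delta)$-solution has length $k$ satisfying
\[
k+1\geq10^{-10}\,\frac\ell\delta\,\min\Bigl\{\ell,\frac1\delta\Bigr\}.
\]
\end{theorem}
\begin{proof}
Truncate each gap to the interval $[-g,g]$, and let $\Psi^t$ be the sum of the
truncated gaps after iteration $t$. Then $\Psi^{-1}=0$ and
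$\Psi^k\geq-qg\geq-8\eta q$.

We first bound the increases in an arbitrary iteration $t$. If the hub is direct,
the term of the pair it visits grows by at most $2g$. For any other pair $(v,s)$,
let $a$ be the stray intensity that ends at $s$, and let $a'$ be the stray
intensity that starts at $v^\circ$. Then $y_s^t\leq1+a$ and $y_v^t\geq2-a'$, so
the term of this pair grows by at most $\omega_t(a+a')$. Altogether, the
increases in iteration $t$ add up to at most $2g+2\omega_tm_t$.

If $t\in T$, then Lemma~\ref{lem:narrow} and~\eqref{eq:drift} give at least $q/4$
gaps that start in $[0,g]$ and fall by $\omega_t\leq g$. Each of their terms
decreases by exactly $\omega_t$. Summing over all iterations and
using~\eqref{eq:T}, we obtain
\[
-8\eta q\leq\Psi^k\leq2g(k+1)+2S-\frac q4(1-37\eta).
\]
Since $2S\leq4\eta q$, it follows that
$2g(k+1)\geq\frac q4(1-85\eta)\geq q/8$. Therefore
\[
k+1\geq\frac q{16g}=\frac{qN}{15360\,\delta}.
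\]
The claim follows from $q\geq\ell/8$ and $N\geq\min\{\ell,1/\delta\}/48000$.
\end{proof}

\section{A Lower Bound for Convex Runs}\label{sec:convex}
To reach $\Omega(\ell/\delta^2)$, Theorem~\ref{thm:monotone} uses order
$1/\delta$ layers and a cost tolerance of $\delta$. In this section we remove
both requirements for convex runs. A small flow over one long road forces a price
difference of order $1/\delta$ between two sinks whose relative imbalances differ
by $O(\delta)$. By convexity, prices are at least as steep at all higher loads.
This leaves the fed sinks a window of width only $O(\delta^2)$.

\subsection{The construction}
Let $\ell\geq18$ be an integer and $0<\delta\leq1/20000$. In this section we set
\[
q=\ell-2\geq16,\qquad \sigma=1000\,\delta,\qquad D=1/\sigma\geq20,\qquad
g=16\sigma^2 .
\]
There are $q$ \emph{fed} sinks of deficit $2$, and two sinks $u$ and $f$ of
deficit $q$. Each sink $i$ has its own source $i^\circ$, and there are two more
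sources, $H$ and $b$. The passenger requests are $(1,s,s^\circ)$ and $(1,s,H)$
for each fed sink $s$, together with
\[
(q,u,u^\circ),\qquad((1-\sigma)q,f,f^\circ),\qquad(\sigma q,f,b).
\]
Thus $R=4q$ and $\rho=2q$. With $s$ ranging over the fed sinks, set
\[
\pi_f=0,\quad\pi_{f^\circ}=1,\quad\pi_u=\pi_b=D,\quad\pi_s=\Lambda=D+2,\quad
\pi_{s^\circ}=\pi_{u^\circ}=\pi_H=D+3 .
\]
The roads, with capacities as in (P4), are listed below. The reduced length of a
road $(i,j)$ is $\phi_{ij}+\pi_j-\pi_i$.
\begin{center}
\begin{tabular}{llcc}
\toprule
Type & Roads & Length & Reduced length\\
\midrule
direct & $(s^\circ,s),\ (H,s),\ (f^\circ,f)$ & $1$ & $0$\\
direct & $(u^\circ,u)$ & $3$ & $0$\\
direct & $(b,f)$ & $D$ & $0$\\
passenger & $(s,s^\circ),\ (s,H),\ (f,f^\circ)$ & $1$ & $2$\\
passenger & $(u,u^\circ)$ & $1$ & $4$\\
passenger & $(f,b)$ & $D$ & $2D$\\
other & $(u^\circ,H),\ (b,u)$ & $1$ & $1$\\
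other & $(s^\circ,u)$ & $4$ & $1$\\
other & $(u,f)$ & $2D$ & $D$\\
\bottomrule
\end{tabular}
\end{center}

The graph is strongly connected and has $2\ell+2$ vertices. The regret of a path
is the sum of its reduced lengths, and every stray path contains a road that is
not direct. This proves (P2). Properties (P1) and (P3) hold as before. The
passengers contribute at most $5q$ to $\Phi^\star$ and the empty vehicles at most
$7q$, so $\Phi^\star\leq12q$.

A stray path starting at $f^\circ$ must use $(f,b)$. A stray path ending at $f$
must use $(u,f)$, because $b$ and $f^\circ$ can be entered only from $f$. Both
kinds of path therefore have regret at least $D$.

\subsection{Analysis}
Fix a convex run for which $x^k$ is a $(\delta,10^{-4})$-solution.
Lemma~\ref{lem:budget} gives
\begin{equation}\label{eq:budgetB}
S\leq\Reg\leq1.2\cdot10^{-4}\cdot12q+4q(D+2)\delta\leq0.01\,q .
\end{equation}
Write $\hat w_i^t=w_i^t/\kappa_i$. We now call an iteration \emph{calm} if $b$,
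$u^\circ$ and $H$ are all direct in it.

\begin{lemma}[The long road is used]\label{lem:bridge}
The iterations that are not calm have total weight $\nu\leq0.024$. Moreover,
$\hat w_f^t\geq-\sigma$ for all $t$.
\end{lemma}
\begin{proof}
Stray paths that start at $f^\circ$ or end at $f$ contribute at most
$\Reg/D\leq0.01\sigma q$ to $S$. Let $\beta$ be the total weight of the
iterations in which $b$ strays. Then
\[
q-4q\delta\leq x_f^k\leq q-\beta\sigma q+0.01\sigma q ,
\]
so $\beta\leq0.014$. It follows that
$w_f^t\geq-(\beta+0.01)\sigma q\geq-\sigma q$ for all $t$. The sources $u^\circ$
and $H$ have intensity $q$, and therefore $\nu\leq\beta+S/q\leq0.024$.
\end{proof}

\begin{lemma}[Narrow window]\label{lem:window}
Let iteration $t$ be calm and let $s$ be a fed sink. Then
$\hat w_s^{t-1}\geq\hat w_u^{t-1}$. If $s^\circ$ is direct in iteration $t$, then
also $\hat w_s^{t-1}\leq\hat w_u^{t-1}+g$.
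\end{lemma}
\begin{proof}
The case $t=0$ is trivial. For $t\geq1$ we omit the time indices and denote the
load of sink $i$ by $z_i=1+\hat w_i/W_{t-1}$, so that $p_i=h(z_i)$. We compare
path weights using~\eqref{eq:light}.

The source $u^\circ$ is direct, although it could reach $s$ through $H$. Hence
$3+p_u\leq2(1+\delta)+p_s$, which implies $z_u<z_s$. This proves the first claim,
for every fed sink. The sink $u$ and the fed sinks have total deficit $3q$, so
$z_u\leq R/(3q)=4/3$. As the imbalances sum to zero, we also have
$3q\hat w_u\leq-w_f$. By Lemma~\ref{lem:bridge},
\begin{equation}\label{eq:uf}
\hat w_u-\hat w_f\leq2\sigma .
\end{equation}

The source $b$ is direct, so $D+p_f\leq1+\delta+p_u$. Thus $p_u-p_f\geq D/2$ and
$0\leq z_f<z_u$. Convexity of $h$ on $[0,2]$ yields
\begin{equation}\label{eq:slope}
h(z)-p_u\geq\frac D2\cdot\frac{z-z_u}{z_u-z_f}\qquad\text{for }z_u\leq z\leq2 .
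\end{equation}
In particular, $h(2)-p_u\geq D/4\geq5$.

Finally, suppose that $s^\circ$ is direct. Then $1+p_s\leq4(1+\delta)+p_u$, so
$p_s-p_u\leq4$ and hence $z_s<2$. Applying~\eqref{eq:slope} at $z=z_s$ gives
$z_s-z_u\leq8\sigma(z_u-z_f)$. Multiplying by $W_{t-1}$ and using~\eqref{eq:uf},
we get $\hat w_s-\hat w_u\leq16\sigma^2=g$.
\end{proof}

\begin{theorem}[Lower bound for convex runs]\label{thm:convex}
Let $\ell\geq18$ and $0<\delta\leq1/20000$. There is a strongly connected AMoD
instance with $\ell$ sinks, $2\ell+2$ vertices, $O(\ell)$ roads,
$\rho\leq2\ell$ and $C_E\leq\OPT$, on which every convex run that ends in a
$(\delta,10^{-4})$-solution has length $k$ satisfying
\[
k+1\geq10^{-9}\,\ell/\delta^2 .
\]
\end{theorem}
\begin{proof}
Consider $A^t=\sum_{s\text{ fed}}(\hat w_s^t-\hat w_u^t-g)^+$. We have
$A^{-1}=0$ and
\[
A^k\leq\sum_i|w_i^k|\leq2R\delta\leq0.0004\,q .
\]

In iteration $t$, each $\hat w_s$ falls by at most $\omega_t$. Since
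$y_u^t\leq4q$, the value $\hat w_u$ rises by at most $3\omega_t$. Each term of
$A$ thus falls by at most $4\omega_t$, and the iterations that are not calm
reduce $A$ by at most $4q\nu$ in total.

Now let $t$ be calm. A term can fall only if it is positive, and then its source
strays by Lemma~\ref{lem:window}. These decreases add up to at most
$4\omega_tm_t$. For the sink $s$ chosen by the hub, the difference
$\hat w_s-\hat w_u$ starts at zero or above, again by Lemma~\ref{lem:window}. It
grows by at least $(q/2-4)\omega_t\geq q\omega_t/4$, so the corresponding term
changes by at least $q\omega_t/4-g$.

Summing over all iterations and using~\eqref{eq:budgetB} and
Lemma~\ref{lem:bridge}, we obtain
\[
A^k\geq\frac q4(1-\nu)-g(k+1)-4S-4q\nu\geq0.108\,q-g(k+1).
\]
Hence $k+1\geq q/(10g)=q/(1.6\cdot10^8\,\delta^2)$. The claim follows because
$q\geq8\ell/9$.
\end{proof}

\section{A Matching Upper Bound}\label{sec:upper}
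In this section we show that the original method attains the lower bounds. We use
the following result~\cite[Theorem~1]{Jaggi13}: for a differentiable convex
function $F$ on $X$, the iterates of Frank-Wolfe with exact line search satisfy
\begin{equation}\label{eq:jaggi}
F(x^k)-\min_XF\leq\frac{2C(F)}{k+2}\qquad(k\geq1).
\end{equation}

The implementation in~\cite{SSP} linearizes the BPR function at five times the
capacity. Accordingly, let $\tilde c(z)=1+0.15z^4$ on $[0,5]$, continued along
its tangent for $z>5$, and give dummy edge $(i,n)$ the travel time
$L\tilde c(x_i/\kappa_i)$. Put $\psi(z)=z\tilde c(z)$ and
\[
\Pi(x)=\sum_i\kappa_i\psi(x_i/\kappa_i)-1.15R,\qquad
Q(x)=\sum_i\frac{(x_i-\kappa_i)^2}{\kappa_i}.
\]
Up to an additive constant, the TAP objective is $F_E+L\Pi$. Frank-Wolfe applied
to it from an assignment is a convex run with $h_t=L\psi'$. The two lower
estimates in the next lemma follow the argument of~\cite[Theorem~1]{SSP}.

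\begin{lemma}[The penalty is nearly quadratic]\label{lem:quadratic}
On $X$ we have $2.4RU^2\leq0.6\,Q\leq\Pi\leq187.5\,Q$. Moreover,
$C(\Pi)\leq750R\rho$.
\end{lemma}
\begin{proof}
The Cauchy--Schwarz inequality gives $(2RU)^2\leq RQ$. Since $\tilde c$ is
convex, $\tilde c(z)\geq1.15+0.6(z-1)$. Also, $\psi'$ is continuous, and
$0\leq\psi''\leq375$ away from $z=5$. These facts give
\[
0.6(z-1)^2\leq\psi(z)-1.15-1.75(z-1)\leq187.5(z-1)^2\qquad(z\geq0).
\]
Substitute $z=x_i/\kappa_i$, multiply by $\kappa_i$ and sum over the sinks. The
linear terms cancel, which proves the bounds on $\Pi$. Finally,
$C(\Pi)\leq375\max_{x,y\in X}\sum_i(y_i-x_i)^2/\kappa_i\leq750R\rho$.
\end{proof}

\begin{theorem}[Upper bound for the original method]\label{thm:upper}
For every AMoD instance and all $\delta,\eps\in(0,1]$ there is an $L>0$ such that
Frank-Wolfe with exact line search on $F_E+L\Pi$ yields a
$(\delta,\eps)$-solution $x^k$ whenever
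\[
k\geq9\cdot10^5\,\frac\rho{\delta^2}+\frac{2C_E}{\eps\,\OPT}.
\]
\end{theorem}
\begin{proof}
Let $\bar x\in X$ be an optimal AMoD solution, so that $\Pi(\bar x)=0$. The
function
\[
\Delta(L)=\OPT-\min_X(F_E+L\Pi)
\]
is continuous, nonnegative and nonincreasing for $L\geq0$.

We first show that $\Delta(L/2)\leq625\Delta(L)$. Let $x$ minimize
$F_E+(L/2)\Pi$, and put $x'=\bar x+\theta(x-\bar x)$ with $\theta=1/625$. Then
$Q(x')=\theta^2Q(x)$, so Lemma~\ref{lem:quadratic} gives
$\Pi(x')\leq312.5\,\theta^2\Pi(x)=\theta\Pi(x)/2$. By convexity of $F_E$,
\[
\Delta(L)\geq\OPT-F_E(x')-L\Pi(x')
\geq\theta\bigl(\OPT-F_E(x)-\tfrac L2\Pi(x)\bigr)=\theta\Delta(L/2).
\]

By the intermediate value theorem there is an $L>0$ with
\[
\Delta(L)+\eps\,\OPT=LR\delta^2/600 .
\]
Call this common value $\Gamma$. The curvature of $F_E+L\Pi$ is at most
$C_E+750LR\rho$. The assumption on $k$ therefore makes the right-hand side
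of~\eqref{eq:jaggi} at most $\Gamma$, and
\[
F_E(x^k)+L\Pi(x^k)\leq\OPT-\Delta(L)+\Gamma=(1+\eps)\OPT .
\]
As $\Pi\geq0$, this proves the bound on the real cost. Subtracting the inequality
$F_E(x^k)+\frac L2\Pi(x^k)\geq\OPT-\Delta(L/2)$ gives
\[
\tfrac L2\Pi(x^k)\leq\eps\,\OPT+625\Delta(L)\leq625\,\Gamma .
\]
Thus $\Pi(x^k)\leq\frac{1250}{600}R\delta^2<2.4R\delta^2$, and
Lemma~\ref{lem:quadratic} yields $U(x^k)\leq\delta$.
\end{proof}

Combining the three theorems determines the worst case in two regimes.

\begin{corollary}[Tight bounds]
Let $0<\delta\leq1/24000$, and consider the instances with at most $\ell$ sinks,
$\rho\leq2\ell$ and $C_E\leq\OPT$. Over these instances, the worst-case length of
a shortest run that ends in a $(\delta,\eps)$-solution is $\Theta(\ell/\delta^2)$
\begin{enumerate}
\item[(i)] for monotone runs, if $\ell\geq1/\delta$ and
$\delta^2\leq\eps\leq\delta$;
\item[(ii)] for convex runs, if $\ell\geq18$ and $\delta^2\leq\eps\leq10^{-4}$.
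\end{enumerate}
\end{corollary}
\begin{proof}
The lower bounds follow from Theorems~\ref{thm:monotone} and~\ref{thm:convex}.
The run in Theorem~\ref{thm:upper} is convex, hence monotone, and here
$2C_E/(\eps\,\OPT)\leq2/\delta^2$.
\end{proof}

\section{Discussion and Future Work}\label{sec:future}
We have bounded the improvement available from redesigning the dummy costs, their
schedule and the step sizes in the reduction of~\cite{SSP}. In the two regimes of
the corollary, the linearized BPR cost with one well-chosen $L$ and exact line
search is already optimal in the worst case, up to a constant factor.

These results are asymptotic. The hard instances depend on $\delta$, and the
constants, which we have not optimized, give no information at the accuracy of
about one percent reported for Manhattan in~\cite{SSP}. Theorem~\ref{thm:upper}
shows that a good $L$ exists, but does not provide a procedure for finding it.

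The proofs indicate what a method with a better worst case must change. It can
abandon~\eqref{eq:monotone}, for example by storing multipliers separately from
the loads~\cite{Gidel18}. It can revise the relative weights of earlier
assignments, as away steps and fully corrective steps do~\cite{LJ15}. It can also
split the request of a source among several sinks within one iteration, for
example by replacing the shortest paths of the empty vehicles with a minimum-cost
flow. Our lower bounds do not apply to any of these methods.

Two questions remain within the class of monotone runs. For $\ell<1/\delta$, our
bounds are $\Omega(\ell^2/\delta)$ and $O(\ell/\delta^2)$. By
Theorem~\ref{thm:convex}, any improvement of the latter over the instances of the
corollary must use prices that are not convex in the load. It would also be of
interest to know whether the lower bounds persist on planar networks of two-way
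roads, since both constructions rely on one-way links.

\begin{thebibliography}{99}

\bibitem{Ahuja93}
R.~K. Ahuja, T.~L. Magnanti, and J.~B. Orlin.
\emph{Network Flows: Theory, Algorithms, and Applications}. Prentice Hall, 1993.

\bibitem{AK25}
P.~Arkhipov and V.~Kolmogorov.
Matroid base packings: Improved dynamic matroid density and combinatorics of tree
packings. arXiv:2511.13205, 2025.

\bibitem{Bach21}
F.~Bach.
On the effectiveness of Richardson extrapolation in machine learning.
arXiv:2002.02835, 2020.

\bibitem{CanonCullum}
M.~D. Canon and C.~D. Cullum.
A tight upper bound on the rate of convergence of the Frank-Wolfe algorithm.
\emph{SIAM Journal on Control}, 6(4):509--516, 1968.

\bibitem{FW56}
M.~Frank and P.~Wolfe.
An algorithm for quadratic programming.
\emph{Naval Research Logistics Quarterly}, 3(1--2):95--110, 1956.

\bibitem{Gidel18}
G.~Gidel, F.~Pedregosa, and S.~Lacoste-Julien.
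Frank-Wolfe splitting via augmented Lagrangian method.
In \emph{AISTATS}, 2018. arXiv:1804.03176.

\bibitem{GrimmerLiu26}
B.~Grimmer and N.~Liu.
Lower bounds for linear minimization oracle methods optimizing over strongly
convex sets. arXiv:2602.22608, 2026.

\bibitem{Halbey26}
J.~Halbey, D.~Deza, M.~Zimmer, C.~Roux, B.~Stellato, and S.~Pokutta.
Lower bounds for Frank-Wolfe on strongly convex sets. arXiv:2602.04378, 2026.

\bibitem{Harks26}
T.~Harks.
Last-iterate convergence of Frank--Wolfe for nonlinear variational inequalities
on polytopes. arXiv:2610.17127, 2026.

\bibitem{Jaggi13}
M.~Jaggi.
Revisiting Frank-Wolfe: Projection-free sparse convex optimization.
In \emph{International Conference on Machine Learning}, 2013.

\bibitem{KleinYoung}
P.~Klein and N.~E. Young.
On the number of iterations for Dantzig-Wolfe optimization and packing-covering
approximation algorithms.
\emph{SIAM Journal on Computing}, 44(4), 2015. arXiv:cs/0205046.

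\bibitem{LJ15}
S.~Lacoste-Julien and M.~Jaggi.
On the global linear convergence of Frank-Wolfe optimization variants.
In \emph{Neural Information Processing Systems}, 2015.

\bibitem{Lan13}
G.~Lan.
The complexity of large-scale convex programming under a linear optimization
oracle. arXiv:1309.5550, 2013.

\bibitem{Pavone12}
M.~Pavone, S.~L. Smith, E.~Frazzoli, and D.~Rus.
Robotic load balancing for mobility-on-demand systems.
\emph{International Journal of Robotics Research}, 31(7):839--854, 2012.

\bibitem{Pokutta23}
S.~Pokutta.
The Frank-Wolfe algorithm: A short introduction. arXiv:2311.05313, 2023.

\bibitem{Rossi18}
F.~Rossi, R.~Zhang, Y.~Hindy, and M.~Pavone.
Routing autonomous vehicles in congested transportation networks: Structural
properties and coordination algorithms.
\emph{Autonomous Robots}, 42(7):1427--1442, 2018.

\bibitem{SSP}
K.~Solovey, M.~Salazar, and M.~Pavone.
Scalable and congestion-aware routing for autonomous mobility-on-demand via
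Frank-Wolfe optimization.
In \emph{Robotics: Science and Systems}, 2019. arXiv:1903.03697.

\bibitem{Wollenstein20}
S.~Wollenstein-Betech, A.~Houshmand, M.~Salazar, M.~Pavone, C.~G. Cassandras, and
I.~Ch. Paschalidis.
Congestion-aware routing and rebalancing of autonomous mobility-on-demand systems
in mixed traffic. arXiv:2003.04335, 2020.

\bibitem{Yurtsever18}
A.~Yurtsever, O.~Fercoq, F.~Locatello, and V.~Cevher.
A conditional gradient framework for composite convex minimization with
applications to semidefinite programming.
In \emph{International Conference on Machine Learning}, 2018. arXiv:1804.08544.

\end{thebibliography}
\end{document}
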